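# Convex envelopes of edge-concave functions via fundamental circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function on a polytope whose convex envelope is vertex polyhedral. Meyer and Floudas characterized the triangulations of the vertex set on which the interpolant of $f$ equals this envelope, by means of inequalities attached to minimal affine dependencies. We give a short, self-contained proof of their characterization that uses only barycentric coordinates. We also prove directly their result that the envelopes of two such functions add when the defining triangulations project onto a common triangulation in the shared variables.

## 1. Introduction

Branch and bound methods for nonconvex programs obtain lower bounds by replacing functions with convex underestimators. The largest such underestimator is the convex envelope. When it is piecewise affine, one would like to read off its domains of linearity from finitely many function values.

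Let $X$ be the vertex set of a polytope, let $f:\operatorname{conv}(X)\to\mathbb R$, and write $\operatorname{convenv}(f,X)$ for the convex envelope of $f$ over $\operatorname{conv}(X)$. A *representation* of a point $x$ is a vector $\mu\in\mathbb R^X$ with

$$\mu\ge 0,\qquad \sum_{v\in X}\mu(v)=1,\qquad \sum_{v\in X}\mu(v)\,v=x.$$

For any $\mu\in\mathbb R^X$ we put $\langle\mu,f\rangle:=\sum_{v\in X}\mu(v)f(v)$.

As in Meyer and Floudas (2005), $f$ is called *edge-concave* if its envelope is *vertex polyhedral*, meaning that the epigraph of the envelope is a polyhedron whose vertices lie over the points of $X$. The envelope agrees with $f$ on $X$, because a convex function stays convex when its value at an extreme point is raised. The definition therefore amounts to

$$\operatorname{convenv}(f,X)\big|_x=\min\{\langle\mu,f\rangle:\ \mu\text{ is a representation of }x\}.\tag{1}$$

Examples include multilinear functions on boxes (Rikun, 1997) and functions that are concave along all edge directions of the domain (Tardella, 2003).

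The main result of Meyer and Floudas (2005, Proposition 1) uses minimal affine dependencies, or circuits, to decide whether a given triangulation produces the envelope (1). The substantial direction is sufficiency. Their argument uses Carathéodory's theorem to locate a failure of convexity in the intersection of two simplices. It then describes this intersection by a lemma that rests on the decomposition of a dependency into sign consistent minimal ones, with details deferred to a thesis.

Standard theory offers two other routes. One can apply the sign consistent decomposition theorem (Rockafellar, 1969; Ziegler, 1994, Lemma 6.7) directly to the difference of two representations. One can also check convexity across the walls between adjacent simplices and then pass from local to global convexity (De Loera et al., 2010). Each route needs an auxiliary theorem that does most of the work.

The proof below needs no auxiliary theorem. Writing one vertex in barycentric coordinates with respect to one simplex already gives a circuit of the kind that appears in the criterion. Its inequality says that the affine interpolant on the simplex does not exceed $f$ at that vertex. Averaging over the vertices finishes the proof.

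The ingredients are classical. The circuits in question are the *fundamental circuits* of matroid theory (Björner et al., 1993). Comparing an affine interpolant with $f$ at every vertex is the reduced cost test of the simplex method (Dantzig, 1963). The same test describes regular triangulations (Billera et al., 1990; De Loera et al., 2010), and it was applied to envelopes by Tawarmalani et al. (2013), whose approach is the closest to ours. We claim neither the test nor the propositions as new. Our point is that the inequalities of the test occur verbatim among those of Meyer and Floudas, so that nothing has to be decomposed.

Section 2 proves the characterization. Section 3 treats the other proposition of Meyer and Floudas, on envelopes of sums, and Section 4 concludes.

## 2. Circuits and supporting hyperplanes

We first recall the terms in which the characterization is stated. Passing to the affine hull, we assume that $X$ affinely spans $\mathbb R^d$. An *affine basis* is a set of $d+1$ affinely independent points of $X$.

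An *affine dependency* is a vector $\lambda\in\mathbb R^X$ with $\sum_v\lambda(v)=0$ and $\sum_v\lambda(v)v=0$. A nonzero dependency is *minimal*, and its support is a *circuit*, if every proper subset of the support is affinely independent. Write $\lambda=\lambda^+-\lambda^-$ for the splitting into positive and negative parts, and let $P(\lambda)$ and $N(\lambda)$ be their supports. If $\lambda\neq0$, then after a positive rescaling $\lambda^+$ and $\lambda^-$ are two different representations of the same point $x^*$.

A *triangulation* $T$ of $X$ is a family of affine bases, called *cells*, whose convex hulls cover $\operatorname{conv}(X)$ and meet pairwise in common faces. If $x$ lies in two of these simplices, its barycentric coordinates in either one are its coordinates in their common face. Thus every $x\in\operatorname{conv}(X)$ has *exactly one* representation supported in a cell. We denote it by $\tau_T(x)$. The piecewise affine interpolant of $f$ is

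$$L_T^f(x):=\langle\tau_T(x),f\rangle .$$

**Proposition 1** (Meyer and Floudas, 2005). *Let $X$ be the vertex set of a $d$-dimensional polytope in $\mathbb R^d$, let $f$ be edge-concave on $\operatorname{conv}(X)$, and let $T$ be a triangulation of $X$. Then $L_T^f=\operatorname{convenv}(f,X)$ if and only if*

$$\langle\lambda^+,f\rangle\le\langle\lambda^-,f\rangle\tag{2}$$

*for every minimal affine dependency $\lambda$ such that*

$$P(\lambda)\subseteq\Delta'\quad\text{for some cell }\Delta'\in T\tag{3}$$

*and*

$$N(\lambda)\subseteq\Delta''\quad\text{for some affine basis }\Delta''\notin T.\tag{4}$$

*Proof.* Let $\lambda$ be a minimal dependency satisfying (3), scaled as above. Then $\lambda^+=\tau_T(x^*)$, so by uniqueness $N(\lambda)$ lies in no cell. As a proper subset of a circuit, $N(\lambda)$ extends to an affine basis, and this basis is not a cell. Hence (4) follows from (3) and can be ignored.

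*Necessity.* If $L_T^f$ is the envelope, then for such a $\lambda$ formula (1) gives

$$\langle\lambda^+,f\rangle=L_T^f(x^*)\le\langle\lambda^-,f\rangle .$$

*Sufficiency.* Fix a cell $\Delta$, and let $\ell$ be the affine function on $\mathbb R^d$ that agrees with $f$ on $\Delta$. Write a vertex $v\in X\setminus\Delta$ in barycentric coordinates, which may have either sign:

$$v=\sum_{u\in\Delta}b_u\,u,\qquad\sum_{u\in\Delta}b_u=1 .$$

Let $\lambda^v$ be the dependency with entry $b_u$ at each $u\in\Delta$, entry $-1$ at $v$, and zeros elsewhere. Since $\Delta$ is affinely independent, a dependency supported in $\Delta\cup\{v\}$ is determined by its entry at $v$, and so is a multiple of $\lambda^v$. Thus $\lambda^v$ is minimal. Moreover $P(\lambda^v)\subseteq\Delta$, so (2) applies and reads

$$0\ \ge\ \langle\lambda^v,f\rangle=\sum_{u\in\Delta}b_uf(u)-f(v)=\ell(v)-f(v).$$

Hence $\ell\le f$ on all of $X$. For $x\in\operatorname{conv}(\Delta)$ and any representation $\mu$ of $x$, it follows that

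$$L_T^f(x)=\ell(x)=\langle\mu,\ell\rangle\le\langle\mu,f\rangle,$$

with equality for $\mu=\tau_T(x)$. By (1), $L_T^f$ equals the envelope on $\operatorname{conv}(\Delta)$, and these simplices cover the domain. ∎

It is worth seeing why sign consistency is not needed. For $x\in\operatorname{conv}(\Delta)$, the averaging in the last step corresponds to the identity

$$\tau_T(x)-\mu=\sum_{v\in X\setminus\Delta}\mu(v)\,\lambda^v ,\tag{5}$$

which holds because the two sides are dependencies that agree outside $\Delta$. The terms on the right may cancel on $\Delta$. This does no harm, since (3) with $\Delta'=\Delta$ places no restriction on the signs there.

*Example 1.* Consider the example of Meyer and Floudas in which $x^1,\dots,x^5$ are the vertices of a regular pentagon in cyclic order, and $f$ is edge-concave with $f(x^i)=i$. Take $\Delta=\{x^1,x^3,x^4\}$ and put $r=(\sqrt5-1)/2$. The two remaining vertices are

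$$x^2=rx^1+x^3-rx^4,\qquad x^5=rx^1-rx^3+x^4 .$$

The resulting dependencies have opposite signs at $x^3$ and at $x^4$, so they are not sign consistent. Their inequalities are

$$\ell(x^2)-f(x^2)=1-3r<0,\qquad \ell(x^5)-f(x^5)=-1-2r<0 .$$

These two checks alone show that $\ell$ is the envelope on $\operatorname{conv}(\Delta)$.

## 3. Envelopes of sums with shared variables

Rikun (1997) showed that envelopes add when the variables shared by the summands range over a simplex. Meyer and Floudas (2005, Proposition 2) extended this by applying Rikun's theorem on each cell of a triangulation. Further results on sums appear in Tardella (2008).

The uniqueness of $\tau_T(x)$ gives a proof that neither invokes Rikun's theorem nor compares envelopes over subdomains. We use the standard formula for gluing two probability distributions with a common marginal (Vorob'ev, 1962). The idea of matching representations across several functions also underlies the inclusion certificates of Tawarmalani (2010).

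**Proposition 2** (Meyer and Floudas, 2005). *Let $X$, $Y$ and $Z$ be vertex sets of polytopes. Let $g(x,y)$ and $h(x,z)$ be edge-concave, and let $R$ and $S$ be triangulations of $X\times Y$ and $X\times Z$ with*

$$L_R^g=\operatorname{convenv}(g,X\times Y),\qquad L_S^h=\operatorname{convenv}(h,X\times Z).$$

*Suppose that there is a triangulation $T$ of $X$ such that every cell of $R$ and every cell of $S$ projects onto a cell of $T$. Then*

$$\operatorname{convenv}(g+h,X\times Y\times Z)=\operatorname{convenv}(g,X\times Y)+\operatorname{convenv}(h,X\times Z).$$

The hypothesis is the same whether one projects the cells or their convex hulls, because all points of $X$ are extreme.

*Proof.* The right side is a convex underestimator of $g+h$, so it is at most the left side.

For the reverse inequality, fix $(x,y,z)$ in the domain and put $\alpha=\tau_R(x,y)$ and $\beta=\tau_S(x,z)$. Summing $\alpha$ over $Y$, or $\beta$ over $Z$, gives a representation of $x$ supported in a cell of $T$. Both sums therefore equal $\tau:=\tau_T(x)$. On $X\times Y\times Z$ define

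$$\gamma(u,v,w):=\begin{cases}\alpha(u,v)\,\beta(u,w)/\tau(u)&\text{if }\tau(u)>0,\\[2pt] 0&\text{if }\tau(u)=0.\end{cases}$$

When $\tau(u)=0$, both $\alpha(u,\cdot)$ and $\beta(u,\cdot)$ vanish. So in every case, summing $\gamma$ over $w$ gives $\alpha$, and summing it over $v$ gives $\beta$. Hence $\gamma$ is a representation of $(x,y,z)$. The envelope of $g+h$ is convex and does not exceed $g+h$, so

$$\begin{aligned}\operatorname{convenv}(g+h,X\times Y\times Z)\big|_{(x,y,z)}&\le\langle\gamma,g+h\rangle\\&=\langle\alpha,g\rangle+\langle\beta,h\rangle=L_R^g(x,y)+L_S^h(x,z).\qquad∎\end{aligned}$$

*Example 2.* The assumption of a common triangulation cannot simply be dropped. Let $X=\{0,1\}^2$, let $Y$ and $Z$ be single points, and take $g=x_1x_2$ and $h=-x_1x_2$. Their envelopes are $\max\{0,x_1+x_2-1\}$ and $\max\{-x_1,-x_2\}$. At the centre of the square, $\alpha$ and $\beta$ are supported on different diagonals and cannot be glued. The envelopes sum to $-1/2$ there, while $g+h$ is identically zero.

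## 4. Conclusions

Both propositions of Meyer and Floudas were proved from the definitions, in every dimension and with ties allowed in the circuit inequalities. The characterization of the envelope follows because the fundamental circuits of a cell compare its affine interpolant with $f$ at every other vertex. The result on sums follows by gluing two representations that agree on the shared variables. Neither proof uses Carathéodory's theorem, sign consistent decompositions, linear programming duality, or a passage from local to global convexity.

## References

Billera, L.J., Filliman, P., Sturmfels, B.: Constructions and complexity of secondary polytopes. Adv. Math. **83**, 155–179 (1990)

Björner, A., Las Vergnas, M., Sturmfels, B., White, N., Ziegler, G.M.: Oriented Matroids. Cambridge University Press, 1993

Dantzig, G.B.: Linear Programming and Extensions. Princeton University Press, 1963

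De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer, 2010

Meyer, C.A., Floudas, C.A.: Convex envelopes for edge-concave functions. Math. Program. **103**, 207–224 (2005)

Rikun, A.D.: A convex envelope formula for multilinear functions. J. Global Optim. **10**, 425–437 (1997)

Rockafellar, R.T.: The elementary vectors of a subspace of $\mathbb R^N$. In: R.C. Bose, T.A. Dowling (eds.), Combinatorial Mathematics and its Applications. University of North Carolina Press, 1969, pp. 104–127

Tardella, F.: On the existence of polyhedral convex envelopes. In: C.A. Floudas, P.M. Pardalos (eds.), Frontiers in Global Optimization. Kluwer Academic Publishers, 2003, pp. 563–574

Tardella, F.: Existence and sum decomposition of vertex polyhedral convex envelopes. Optim. Lett. **2**, 363–375 (2008)

Tawarmalani, M.: Inclusion certificates and simultaneous convexification of functions. Preprint, Optimization Online, 2010

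Tawarmalani, M., Richard, J.-P.P., Xiong, C.: Explicit convex and concave envelopes through polyhedral subdivisions. Math. Program. **138**, 531–577 (2013)

Vorob'ev, N.N.: Consistent families of measures and their extensions. Theory Probab. Appl. **7**, 147–163 (1962)

Ziegler, G.M.: Lectures on Polytopes. Springer, 1994
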